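\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}

\title{Causal Inference on Sequential Treatments under Hidden Time-Varying Confounding: A Sharp Persistence--Overlap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
History-restricted marginal structural models, including their recent tensorized version, assume that every time-varying confounder is recorded. We replace this assumption by a condition on how long confounders last. The subject factors of the potential outcomes tensor become a hidden process with linear mean dynamics, and each treatment may depend arbitrarily on that process and on all earlier outcomes. There is no instrument, external proxy or propensity model, and in general the confounder cannot be estimated consistently. We find the exact threshold for root-$N$ estimation in this model. Suppose that treatments act for $k$ periods, treatment probabilities lie in $[\delta,1-\delta]$, and the unknown transition matrix has absolute determinant at least $\rho$. If $\rho^{4k}>1-\delta^k$, an explicit estimator attains the root-$N$ rate from $O(\log N)$ periods of follow-up. If $\rho^{4k}<1-\delta^k$, every estimator is polynomially slower, however long the follow-up. For a known transition matrix, $2k$ replaces $4k$. When the confounder moves slowly, a nearly root-$N$ rate also holds with unknown loadings and dynamics that change over time.
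\end{abstract}

\section{Introduction}\label{sec:intro}

In a longitudinal observational study, treatment is chosen in response to the state of the patient, and that state keeps changing. \textit{Marginal structural models} (MSMs) adjust for it by inverse probability of treatment weighting \citep{robins2000}. \textit{History-restricted MSMs} (HRMSMs) make the adjustment practical over long horizons by considering only the last $k$ treatments \citep{neugebauer2007}. Both need sequential ignorability given the recorded history. This fails when a clinician acts on a change in the patient that does not appear in the chart.

\citet{gao2025} arrange the potential outcomes of an HRMSM in a subject $\times$ time $\times$ regime tensor, assume that it has low rank, and complete it by weighted least squares. They keep sequential ignorability, having argued that the latent ignorability used in causal matrix completion is ill suited to sequential decisions. They leave both deconfounding and inference for future work. We ask whether their two structural ingredients, history restriction and low rank, can remove a confounder that is hidden and also changes over time.

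Existing answers need more. Panel methods that combine hidden heterogeneity with feedback from past outcomes take the heterogeneity to be permanent and recover it from a long history \citep{arkhangelsky2023,zhang2026}. In his survey, \citet{bonhomme2025} lists serially correlated time-varying confounders among the cases that fall outside sequential exogeneity and call for external instruments. Synthetic blips permit a latent state, but need donors whose first adoption of treatment is not adaptive \citep{agarwal2026}. Proximal methods need proxies that satisfy exclusion restrictions \citep{ying2023}. Other approaches reconstruct the hidden state \citep{bica2020,wendland2026}, or impose Markov assignment and injectivity conditions \citep{hu2012}. The closest model is that of \citet{blundell2000}, who remove an autoregressive confounder by quasi-differencing. Their confounder enters identically under all treatments, so every period measures it. In a tensor model each regime has its own loadings. The confounder relevant to a regime may then be measured only when that regime is received, at times that the confounder itself helps to select.

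Our approach is to look forward in time. Under history restriction, a treatment stops acting after $k$ periods, while the confounder that prompted it may last much longer. Later outcomes therefore carry information about the imbalance that was present at the time of treatment. Two rates compete: the confounder forgets its past, and overlap brings subjects back to the regime in which it can be measured. We show that this competition is the problem of stabilizing a linear system over a channel that erases control inputs. For a known system and independent erasures, that problem has a determinant criterion \citep{elia2005,schenato2007}. We borrow that criterion, along with the ideas of forward-looking transformations \citep{arellano1995} and predictable debiasing weights \citep{deshpande2018}. Here the erasures depend on the hidden state, the mean outcome in every period is a free parameter, and the system is unknown.

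We prove three results. 1) Above an explicit threshold, mean potential outcomes are estimable at the root-$N$ rate, uniformly over assignment mechanisms. No completeness, factor-strength or eigenvalue-separation condition is needed. 2) Below the same threshold, this rate is impossible. 3) For slowly moving confounders, the rate survives up to a logarithm when the time factors are unrestricted apart from nondegeneracy.

Section~\ref{sec:setup} sets out the model and Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the Appendix.

\section{Sequential treatments with hidden confounders}\label{sec:setup}

\subsection{Notation and assumptions}

We observe binary treatments $A_{i,t}$ and outcomes $Y_{i,t}$ for $N\ge2$ independent and identically distributed subjects over $T$ periods. We drop the index $i$ when possible. For $t\ge k$, the regime received at time $t$ is $L_t=A_{(t-k+1):t}\in\{0,1\}^k$.

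Each subject has an integrable hidden state $U_t\in\R^r$. Let $\mathcal F_t$ be a filtration describing everything that precedes the choice of $A_t$. It contains $U_{1:t}$, $A_{1:(t-1)}$, $Y_{1:(t-1)}$ and any other variables, recorded or not. Put $\mathcal G_t=\mathcal F_t\vee\sigma(A_t)$, with $\mathcal G_0$ trivial.

\begin{assumption}[History restriction and consistency]\label{as:hr}
The potential outcome at time $t$ depends only on the last $k$ treatments $l$, and is written $Y_t^l$. Moreover, $Y_t=Y_t^{L_t}$ and $|Y_t^l|\le1$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
For some $\delta\in(0,1/2)$, $\delta\le\pr(A_t=1\mid\mathcal F_t)\le1-\delta$ for all $t$.
\end{assumption}

Overlap is imposed given the hidden history. Within its bounds, assignment may be nonstationary and non-Markov, and may differ between subjects. Writing $p=\delta^k$, we have
\begin{equation}\label{eq:p}
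\pr(L_t=l\mid\mathcal G_{t-k})\ge p .
\end{equation}
Our target is the saturated HRMSM $\mu_{t,l}=\E(Y_t^l)$. Average treatment effects are averages over $t$ of $\mu_{t,l}-\mu_{t,l'}$.

\subsection{Tensorized HRMSM with a moving subject factor}

\begin{assumption}[Hidden state]\label{as:state}
There are nonrandom $\alpha_{t,l}\in\R$, $v_{t,l}\in\R^r$ and $B_t\in\R^{r\times r}$ such that
\begin{equation}\label{eq:model}
\E(Y_t^l\mid\mathcal G_t)=\alpha_{t,l}+v_{t,l}\tp U_t,\qquad
\E(U_{t+1}\mid\mathcal G_t)=B_tU_t .
\end{equation}
\end{assumption}

Only conditional means are restricted. If $U_{i,t}$ is constant in $t$, then (\ref{eq:model}) is a tensor model of low rank in the subject mode, as in \citet{gao2025}.

Let $\mathfrak C(B)$ be the class of models satisfying Assumptions~\ref{as:hr}--\ref{as:state} with $B_t=B$ and $v_{t+k,l}=v_{t,l}$ for all $t$. Loadings that are constant in time are the leading case. The loadings are unknown, and the intercepts $\alpha_{t,l}$ are unknown and unrestricted. For $\rho\in(0,1)$, let $\mathfrak C(r,\rho)$ be the union of the classes $\mathfrak C(B)$ over all $r\times r$ matrices with eigenvalues in the closed unit disk and $|\det B|\ge\rho$. We call $|\det B|$ the \textit{persistence}. A state of smaller dimension can be padded with zero coordinates of eigenvalue one, so $r$ is only an upper bound.

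\begin{example}
Subject-specific levels, polynomial trends, seasonal patterns and martingale drifts have eigenvalues of modulus one. They do not reduce the persistence. An autoregressive component with coefficient $\beta$ multiplies it by $|\beta|$.
\end{example}

\begin{example}
Let an unrecorded disease stage evolve as an autonomous Markov chain on $r$ states, and let $U_t$ be its indicator vector. Then $v_l\tp U_t$ is an arbitrary function of stage and regime. For a continuous-time chain observed at integer times, the persistence is $\exp(-\sum_x\Lambda_x)$, where $\Lambda_x$ is the rate of leaving stage $x$.
\end{example}

\section{Deconfounding through follow-up}\label{sec:method}

\subsection{Weights for known dynamics}

The idea is easiest to see when $k=r=1$, $B=\rho$, and the intercepts are known. Let $\tau\ge0$ be the waiting time from $t$ until the subject receives $l$. Since $\rho^{-j}U_{t+j}$ is a martingale, optional stopping suggests using $\rho^{-\tau}U_{t+\tau}$ in place of $U_t$, even though $\tau$ depends on the hidden path. The squared weight $\rho^{-2\tau}$ has finite mean under every assignment mechanism precisely when $\rho^2>1-\delta$.

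In general, one measurement does not determine the state, and the intercepts are unknown. We therefore keep a vector $\lambda_i$ that records the uncorrected imbalance of subject $i$, and reduce it whenever the subject receives $l$. The corrections are centered across subjects, which cancels the intercepts.

Let $\phi(z)=z^n+\sum_{h<n}\phi_hz^h$ be a real polynomial whose roots are nonzero and lie in the closed unit disk. Its companion matrix $F$ maps $(x_0,\dots,x_{n-1})$ to $(x_1,\dots,x_{n-1},-\sum_{h<n}\phi_hx_h)$. With $e_1=(1,0,\dots,0)\tp$ and a tuning constant $\theta\in(0,1)$, define
\begin{equation}\label{eq:gain}
Q=\Big\{\sum_{h\ge1}\theta^h(F\tp)^he_1e_1\tp F^h\Big\}^{-1},\qquad
g=\frac{Qe_1}{e_1\tp Qe_1}.
\end{equation}
Fix a target $(t,l)$ with $k\le t\le T$, and put
\[
t_j=t+jk,\qquad m=\lfloor(T-t)/k\rfloor,\qquad S_j=\{i:L_{i,t_j}=l\}.
\]

\begin{algorithm}\label{alg}
Let $J=m-n+1$. If $J<0$ or $S_0$ is empty, return $0$. Otherwise:
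\begin{enumerate}
\item Set $w_{i,0}=N\ind\{i\in S_0\}/|S_0|$ and $\lambda_{i,0}=(w_{i,0}-1)e_1$.
\item For $j=1,\dots,J$, set $\lambda^-_{i,j}=(F\tp)^{-1}\lambda_{i,j-1}$ and $x_i=g\tp\lambda^-_{i,j}$. Put
\[
w_{i,j}=-\Big(x_i-\frac1{|S_j|}\sum_{i'\in S_j}x_{i'}\Big)\ \text{ for }i\in S_j,
\qquad w_{i,j}=0\ \text{ otherwise},
\]
and update $\lambda_{i,j}=\lambda^-_{i,j}+w_{i,j}e_1$.
\item Return $\widehat\mu(\phi)=N^{-1}\sum_{i=1}^N\sum_{j=0}^Jw_{i,j}Y_{i,t_j}$.
\end{enumerate}
\end{algorithm}

The term $j=0$ is the unadjusted mean among subjects who received $l$. The later terms correct it. The weights use the treatment histories alone. When $B$ is known, we take $\phi$ to be the characteristic polynomial $\chi^*$ of $B^k$.

\subsection{Unknown dynamics}

The data need not determine $\chi^*$. However, Algorithm~\ref{alg} remains valid for any multiple of $\chi^*$. Let $\mathcal P$ be the compact set of real monic polynomials $\chi$ of degree $r$ with roots in the closed unit disk and $|\chi(0)|\ge\rho^k$. Define
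\begin{equation}\label{eq:minmax}
\widehat\mu=\min_{\chi\in\mathcal P}\ \max_{\chi'\in\mathcal P}\ \widehat\mu(\chi\chi').
\end{equation}
Taking $\chi=\chi^*$ bounds $\widehat\mu$ from above, and taking $\chi'=\chi^*$ bounds it from below. Hence
\begin{equation}\label{eq:sandwich}
|\widehat\mu-\mu_{t,l}|\le\sup_{\chi\in\mathcal P}|\widehat\mu(\chi^*\chi)-\mu_{t,l}|.
\end{equation}
The price is a polynomial of twice the degree, whose constant term can be as small as $\rho^{2k}$. Theorem~\ref{thm:lower} shows that this price is unavoidable.

\section{Statistical guarantees}\label{sec:theory}

Positive constants $c,C$ may change from line to line. They depend only on $r,k,\delta,\theta$ and the parameters defining the class, never on $N$, $T$ or $t$.

\begin{theorem}[Above the threshold]\label{thm:upper}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] The class is $\mathfrak C(r,\rho)$ with $\rho^{4k}>1-\delta^k$. The estimator is (\ref{eq:minmax}), with any $\theta\in(0,1)$ such that $\theta^{2r}\rho^{4k}>1-\delta^k$.
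\item[(b)] The class is $\mathfrak C(B)$, where $B$ has eigenvalues in the closed unit disk and $|\det B|^{2k}>1-\delta^k$. The estimator is $\widehat\mu(\chi^*)$, with any $\theta\in(0,1)$ such that $\theta^r|\det B|^{2k}>1-\delta^k$.
\end{enumerate}
Let $\widehat\mu_{t,l}$ be the estimator truncated to $[-1,1]$. For every model in the class, every $l$ and every $k\le t\le T$,
\[
\E(\widehat\mu_{t,l}-\mu_{t,l})^2\le C\Big\{\frac1N+e^{-c(T-t)}\Big\}.
\]
\end{theorem}

Thus $C\log N$ periods of follow-up give the rate of a randomized trial. The same rate holds for any average treatment effect that omits the last $C\log N$ periods. For these targets, Chebyshev's inequality gives confidence intervals of length $O(N^{-1/2})$ that are valid over the whole class. The average over all periods has root mean squared error $O(N^{-1/2}+T^{-1})$.

For the converse, let $\mathcal R(\mathfrak C)=\inf_{\widetilde\mu}\sup_{\mathfrak C}\E(\widetilde\mu-\mu_{t,l})^2$, where the infimum is over all estimators based on all $T$ periods.

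\begin{theorem}[Below the threshold]\label{thm:lower}
The following hold for all $r\ge1$, all $l$ and all $k\le t\le T$.
\begin{enumerate}
\item[(a)] If $\rho^{4k}<1-\delta^k$, then $\mathcal R\{\mathfrak C(r,\rho)\}\ge cN^{-1+c}$.
\item[(b)] Let $B^k$ have distinct nonzero eigenvalues in the open unit disk. If $|\det B|^{2k}<1-\delta^k$, then $\mathcal R\{\mathfrak C(B)\}\ge cN^{-1+c}$.
\item[(c)] For every $\rho\in(0,1)$, $\mathcal R\{\mathfrak C(r,\rho)\}\ge cN^{-1/2}e^{-C(T-t)}$.
\item[(d)] If $\rho^k<1-\delta^k$, there are two models with a scalar state and $B=\rho$ that have the same observed law, but whose values of $\mu_{t,l}$ differ by at least $c$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match the two thresholds of Theorem~\ref{thm:upper}. For example, when $k=1$ and $\delta=0.2$, the critical persistence is about $0.894$ for known dynamics and $0.946$ for unknown dynamics, whatever the rank. Part (c) shows that follow-up of order $\log N$ is necessary for the root-$N$ rate. The constructions change only one regime, so the bounds also hold for $\mu_{t,l}-\mu_{t,l'}$ with $l'\ne l$. They use independent outcome noise and a hidden state with independent innovations that treatment does not affect.

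\begin{remark}[An explicit confidence interval]\label{rmk:ci}
Suppose that $\phi(B^k)=0$ and $J\ge0$. Put $\lambda^-_{i,J+1}=0$ and
\[
\widehat V=2+\frac1N\sum_{i=1}^N\sum_{j=0}^J\big(|w_{i,j}|+\|\lambda^-_{i,j+1}\|_1\big)^2 .
\]
The interval
\[
\widehat\mu(\phi)\pm\Big[\big\{\widehat V\log(\widehat V/\gamma^2)/N\big\}^{1/2}+\frac1N\sum_i\|\lambda_{i,J}\|_1\Big],
\]
taken to be $[-1,1]$ when $S_0$ is empty, covers $\mu_{t,l}$ with probability at least $1-\gamma$ for every $N$. Its validity does not use overlap. In the setting of Theorem~\ref{thm:upper}(b), for fixed $\gamma$ and large $N$, its expected length is $O\{N^{-1/2}+e^{-c(T-t)}\}$.
\end{remark}

\begin{remark}[Identification without the root-$N$ rate]\label{rmk:id}
For a scalar state with known $B=\rho$, the identified set for $\mu_{t,l}$ has diameter at most $4\{(1-p)/\rho^k\}^m$. So with unlimited follow-up there are three phases. The effect can be unidentified when $\rho^k<1-p$. It is identified, but not uniformly root-$N$ estimable, when $1-p<\rho^k<(1-p)^{1/2}$. It is root-$N$ estimable when $\rho^k>(1-p)^{1/2}$.
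\end{remark}

The Tucker model of \citet{gao2025} allows arbitrary time factors. Our last theorem allows them too, together with time-varying dynamics, at the cost of nondegeneracy conditions.

\begin{assumption}[Nondegenerate, slowly moving factors]\label{as:slow}
For constants $\kappa,\nu>0$ and an integer $b\ge1$, and for all $t,l$,
\[
\E U_t=0,\quad \|U_t\|\le1,\quad \E(U_tU_t\tp)\succeq\kappa I,\quad
\E\|U_{t+1}-U_t\|^2\le\nu^2,\quad \|v_{t,l}\|\le1 .
\]
In addition, $\sum_{j=s}^{s+b-1}\sum_lv_{j,l}v_{j,l}\tp\succeq\kappa I$ for $k\le s\le T-b+1$.
\end{assumption}

\begin{theorem}[Arbitrary time factors]\label{thm:general}
There are $\nu_0,t_0,c,C>0$, depending only on $(r,k,\delta,\kappa,b)$, with the following property. For every $l$ and $t_0\le t\le T$, there is an estimator such that
\[
\E(\widehat\mu_{t,l}-\mu_{t,l})^2\le C\Big\{\frac{\log^2N}{N}+e^{-c(T-t)}\Big\}
\]
for every model satisfying Assumptions~\ref{as:hr}--\ref{as:slow} with $\nu\le\nu_0$. All of $\alpha_{t,l}$, $v_{t,l}$ and $B_t$ are unknown.
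\end{theorem}

The permitted drift $\nu_0$ does not shrink with $N$ or $T$. Thus the effect is estimated almost at the parametric rate even when the error in tracking each subject's confounder stays bounded away from zero.

\section{Discussion}\label{sec:discussion}

History restriction is usually adopted to reduce the number of regimes. Our results show that it also has identifying power, because it separates treatment effects, which end, from confounding, which persists.

The assumptions remain substantive. All confounding must pass through the persistent state, and treatment must not shift the conditional mean of that state. Moderate violations of the outcome equation do limited harm. If the first equation in (\ref{eq:model}) holds up to an error bounded by $\Delta\le1$, the root mean squared error bound in Theorem~\ref{thm:upper} gains only a term $C\Delta$.

Several questions are not settled here. We do not treat equality in the thresholds, or find the exact rates below them. For $k\ge2$, the lower bounds use loadings that vary within a cycle of $k$ periods, so the threshold for constant loadings may be more favorable. For $k=1$ there is no such distinction. The alternatives in Theorem~\ref{thm:lower}(a) have weak hidden states, and we do not claim that the doubled exponent remains when factor strength is bounded below. Finally, the estimator in Theorem~\ref{thm:general} is not computationally efficient, and its constant $\nu_0$ is not sharp.

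\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

\subsection{A Riccati identity}

Theorems~\ref{thm:upper} and~\ref{thm:lower} both rest on the following identity. It is a form of the determinant criterion of \citet{elia2005} and \citet{schenato2007}, and we include a proof. Call $(F,v)$ \textit{observable} if $v,F\tp v,\dots,(F\tp)^{n-1}v$ span $\R^n$. A companion matrix and $e_1$ form an observable pair.

\begin{lemma}\label{lem:riccati}
Let $F\in\R^{n\times n}$ be invertible, let $(F,v)$ be observable, and let $\theta>0$ be such that $\theta^{1/2}F$ has spectral radius less than one. Define
\[
Q=\Big\{\sum_{h\ge1}\theta^h(F\tp)^hvv\tp F^h\Big\}^{-1},\qquad
g=\frac{Qv}{v\tp Qv},\qquad \pi=1-\theta^n(\det F)^2 .
\]
Then $Q\succ0$ and $\theta FQF\tp=Q-\pi(v\tp Qv)gg\tp$.
\end{lemma}

\begin{proof}
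The series converges, and it is positive definite by observability and invertibility. It satisfies $Q^{-1}=\theta F\tp(Q^{-1}+vv\tp)F$. Inverting gives
\[
\theta FQF\tp=(Q^{-1}+vv\tp)^{-1}=Q-\frac{Qvv\tp Q}{1+v\tp Qv}.
\]
Taking determinants gives $\theta^n(\det F)^2=1/(1+v\tp Qv)$. Hence $\pi=v\tp Qv/(1+v\tp Qv)$, and the identity follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $(n,\varrho)=(2r,\rho^{2k})$ in case (a) and $(n,\varrho)=(r,|\det B|^k)$ in case (b). Let $\mathcal K$ be the compact set of real monic polynomials of degree $n$ with roots in the closed unit disk and $|\phi(0)|\ge\varrho$. Put $p_N=(Np-1)/(N-1)$.

Because the estimator is truncated, we may assume that $J\ge0$ and that $N$ is large enough that $1-\theta^n\varrho^2\le p_N$. The event $S_0=\emptyset$ has probability at most $(1-p)^N$ and contributes $O(1/N)$ to the risk. On that event, set all $w_{i,j}$ and $\lambda_{i,j}$ to zero.

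The series in (\ref{eq:gain}) converges locally uniformly for complex $\phi$ near $\mathcal K$. Therefore $g$ and $F^{-1}$ are holomorphic and Lipschitz in the coefficients of $\phi$ on a fixed complex neighborhood of $\mathcal K$. We run Algorithm~\ref{alg} for such $\phi$ too, using transposes without conjugation. For every sample, $\widehat\mu(\phi)$ is holomorphic in $\phi$. By induction on $j$,
\begin{equation}\label{eq:zerosum}
\sum_i\lambda_{i,j}=\sum_i\lambda^-_{i,j}=0 .
\end{equation}

Let $\mathcal B_j$ be generated by the fields $\mathcal G_{i,t_j}$ of all subjects. The subjects are conditionally independent given $\mathcal B_j$. Both $w_{i,j}$ and $\lambda_{i,j}$ are $\mathcal B_j$-measurable, and $\lambda^-_{i,j}$ is $\mathcal B_{j-1}$-measurable.

\paragraph{Step 1: error decomposition.}
Suppose that $\phi(B^k)=0$. Write $v=v_{t,l}$ and
\[
G_{i,j}=\alpha_{t_j,l}+v\tp U_{i,t_j}\in[-1,1],\qquad
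\varepsilon_{i,j}=\ind\{i\in S_j\}(Y_{i,t_j}-G_{i,j}).
\]
Then $\E(\varepsilon_{i,j}\mid\mathcal B_j)=0$. For $j\le J$, define the forecast vector
\[
X_{i,j}=\big\{\E(G_{i,j+h}\mid\mathcal B_j)\big\}_{h=0}^{n-1}
=\big(\alpha_{t_{j+h},l}+v\tp B^{kh}U_{i,t_j}\big)_{h=0}^{n-1}\in[-1,1]^n .
\]
Since $\phi(B^k)=0$, we have $X_{i,j}=FX_{i,j-1}+a_j+\xi_{i,j}$. Here $a_j$ is nonrandom and common to all subjects, and $\xi_{i,j}=X_{i,j}-\E(X_{i,j}\mid\mathcal B_{j-1})$. Using $G_{i,j}=e_1\tp X_{i,j}$ and $\lambda_{i,j-1}=F\tp\lambda^-_{i,j}$, we get
\begin{align*}
\sum_{j=0}^Jw_{i,j}G_{i,j}-G_{i,0}
&=\lambda_{i,0}\tp X_{i,0}+\sum_{j=1}^J(\lambda_{i,j}-\lambda^-_{i,j})\tp X_{i,j}\\
&=\lambda_{i,J}\tp X_{i,J}-\sum_{j=1}^J(\lambda^-_{i,j})\tp(X_{i,j}-FX_{i,j-1}).
\end{align*}
On summing over $i$, the $a_j$ cancel by (\ref{eq:zerosum}). Thus, when $S_0\ne\emptyset$,
\begin{equation}\label{eq:decomp}
N\{\widehat\mu(\phi)-\mu_{t,l}\}
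=\sum_i(G_{i,0}-\mu_{t,l})+\sum_{j=0}^J\sum_iw_{i,j}\varepsilon_{i,j}
-\sum_{j=1}^J\sum_i(\lambda^-_{i,j})\tp\xi_{i,j}+\sum_i\lambda_{i,J}\tp X_{i,J}.
\end{equation}

\paragraph{Step 2: the imbalance contracts.}
Fix $\phi\in\mathcal K$, and write $\|\lambda\|_Q^2=\sum_i\lambda_i\tp Q\lambda_i$. Apply step $j$ of the algorithm to any $\mathcal B_{j-1}$-measurable array $\lambda_{j-1}$ that sums to zero over subjects.

Let $\Pi_j$ be the orthogonal projection of $\R^N$ onto the vectors that are supported on $S_j$ and sum to zero. Then $w_j=-\Pi_jx$. Since $e_1\tp Q\lambda^-_{i,j}=Q_{11}x_i$,
\[
\|\lambda_j\|_Q^2=\|\lambda_j^-\|_Q^2-Q_{11}\|\Pi_jx\|^2 .
\]

The quantity $\|\Pi_jx\|^2=\min_u\sum_{i\in S_j}(x_i-u)^2$ is increasing in $S_j$. Given $\mathcal B_{j-1}$, subjects enter $S_j$ independently, each with probability at least $p$. For a lower bound we may therefore take all these probabilities equal to $p$. Since $\sum_ix_i=0$, a uniformly chosen set of size $M\ge1$ gives the expected value $(M-1)\|x\|^2/(N-1)$. It follows that
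\[
\E(\|\Pi_jx\|^2\mid\mathcal B_{j-1})\ge p_N\|x\|^2\ge\pi\|x\|^2,
\qquad \pi=1-\theta^n\phi(0)^2 .
\]
Lemma~\ref{lem:riccati} now gives
\begin{equation}\label{eq:contract}
\E(\|\lambda_j\|_Q^2\mid\mathcal B_{j-1})
\le\sum_i(\lambda^-_{i,j})\tp(Q-\pi Q_{11}gg\tp)\lambda^-_{i,j}
=\theta\|\lambda_{j-1}\|_Q^2 .
\end{equation}
Treating real and imaginary parts separately extends (\ref{eq:contract}) to complex arrays with the Hermitian $Q$-norm.

\paragraph{Step 3: risk for nearby complex polynomials.}
Let $\phi'$ be complex and within distance $\epsilon_0$ of $\phi\in\mathcal K$. Since $\|\Pi_j\|\le1$, the linear maps $\lambda_{j-1}\mapsto\lambda_j$ for $\phi'$ and $\phi$ differ in operator norm by at most $C\epsilon_0$, for every sample and every $N$. The norms $\|\cdot\|_Q$ are uniformly equivalent to the Euclidean norm over $\mathcal K$. Fix $\epsilon_0$ so small that $\theta_1=(\theta^{1/2}+C\epsilon_0)^2<1$.

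By (\ref{eq:contract}) and Minkowski's inequality, the iterates for $\phi'$ satisfy $\E\|\lambda_j\|_Q^2\le\theta_1\E\|\lambda_{j-1}\|_Q^2$. Also, $|S_0|$ is binomial with success probability at least $p$, so
\[
\E\sum_i\|\lambda_{i,0}\|^2\le\E\sum_iw_{i,0}^2\le\E\frac{2N^2}{|S_0|+1}\le\frac{2N}p .
\]
Therefore, throughout the $\epsilon_0$-neighborhood of $\mathcal K$, and with $\lambda^-_{i,0}=0$,
\begin{equation}\label{eq:weights}
\E\sum_i\big(|w_{i,j}|^2+\|\lambda^-_{i,j}\|^2+\|\lambda_{i,j}\|^2\big)\le CN\theta_1^j .
\end{equation}

Each of the first three sums in (\ref{eq:decomp}) has orthogonal terms. By (\ref{eq:weights}), each has second moment at most $CN$. By Cauchy--Schwarz, the last sum has second moment at most $CN^2\theta_1^J$. Hence
\begin{equation}\label{eq:pointwise}
\E|\widehat\mu(\phi')-\mu_{t,l}|^2\le C(N^{-1}+\theta_1^J)
\end{equation}
for every $\phi'$ in this neighborhood with $\phi'(B^k)=0$. Case (b) follows from the Cayley--Hamilton theorem.

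\paragraph{Step 4: unknown dynamics.}
The function $D(\chi)=\widehat\mu(\chi^*\chi)-\mu_{t,l}$ is holomorphic on a bounded neighborhood $\mathcal O\subset\mathbb C^r$ of $\mathcal P$, and it satisfies (\ref{eq:pointwise}) there. This neighborhood can be chosen independently of $\chi^*$. Every point of $\mathcal P$ is the center of a polydisc of fixed radius inside $\mathcal O$. The mean value inequality gives
\[
\sup_{\mathcal P}|D|^2\le C\int_{\mathcal O}|D|^2 .
\]
Taking expectations and using (\ref{eq:sandwich}) proves case (a). \qed

\medskip
Under the misspecification described in Section~\ref{sec:discussion}, we have $|G_{i,j}|\le2$. The estimation error gains a term bounded by $\Delta(1+N^{-1}\sum_{i,j}|w_{i,j}|)$. Its second moment is at most $C\Delta^2$ by (\ref{eq:weights}), and Step 4 is unchanged.

\subsection{Proofs of Remarks~\ref{rmk:ci} and~\ref{rmk:id}}

For Remark~\ref{rmk:ci}, let $M$ be the total of the first three sums in (\ref{eq:decomp}), with their signs. Given $\mathcal B_j$, the variables $w_{i,j}\varepsilon_{i,j}-(\lambda^-_{i,j+1})\tp\xi_{i,j+1}$ are independent and centered. Their ranges have length at most $2(|w_{i,j}|+\|\lambda^-_{i,j+1}\|_1)$. Hoeffding's lemma gives
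\[
\E\exp\{uM-u^2N(\widehat V-1)/2\}\le1\qquad(u\in\R).
\]
Following the method of mixtures \citep{delapena2004}, integrate over $u\sim\mathcal N(0,1/N)$ to get
\[
\E\big[\widehat V^{-1/2}\exp\{M^2/(2N\widehat V)\}\big]\le1 .
\]
Markov's inequality and $\|X_{i,J}\|_\infty\le1$ give the coverage. The length bound follows from (\ref{eq:weights}).

For Remark~\ref{rmk:id}, run the algorithm with $n=1$ and with population means in place of sample means. With $R_j=\ind\{L_{t_j}=l\}$, this gives
\[
w_0=R_0/\E R_0,\qquad w_j=-R_j\{\lambda_j^--\E(\lambda_j^-\mid R_j=1)\},\qquad \E\lambda_j=0 .
\]
The observed law determines $\E\sum_jw_jY_{t_j}$. By the calculation in Step 1, this number is within $\E|\lambda_m|$ of $\mu_{t,l}$. Let $q_j=\pr(R_j=1\mid\mathcal G_{t_{j-1}})\ge p$. Since $\E(R_j\lambda_j^-)=\E\{(q_j-p)\lambda_j^-\}$,
\[
\E|\lambda_j|=\E\{(1-q_j)|\lambda_j^-|\}+|\E(R_j\lambda_j^-)|
\le(1-p)\E|\lambda_j^-|=\frac{1-p}{\rho^k}\,\E|\lambda_{j-1}| .
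\]
The claim follows because $\E|\lambda_0|\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a difference between two models whose conditional mean vanishes whenever regime $l$ is received. Hiding a difference along uninformative treatment paths goes back to \citet{chamberlain2022}. Here the difference must also obey the hidden dynamics, and we need to control its second moment.

Call the periods $t_j-k+1,\dots,t_j$ block $j$, for $0\le j\le m$. Fix $q\in(p,2^{-k})$. Under a reference law $\mathbb Q$, all treatments are independent. Inside a block, each agrees with the corresponding entry of $l$ with probability $q^{1/k}$. Outside the blocks they are fair. Thus the $R_j=\ind\{L_{t_j}=l\}$ are independent Bernoulli$(q)$ variables. Put
\[
Z_j=\frac{R_j-q}{1-q},
\]
so that $|Z_j|\le1$, $\E_{\mathbb Q}Z_j=0$ and $\E_{\mathbb Q}Z_j^2=q/(1-q)$.

Since $\delta<q^{1/k}<1/2$, there is an $s_0\in(0,1)$ with the following property. Any law for a block whose density with respect to $\mathbb Q$ lies in $[1-s_0,1+s_0]$ has all its one-step treatment probabilities in $[\delta,1-\delta]$.

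In every model below, the potential outcomes are signs $\pm1$, drawn independently given the hidden path. The entry $(t_j,l)$ has a conditional mean $G_j$ that we will specify. All other entries are fair signs. The hidden state is zero before block $0$. The loadings vanish except for regime $l$ at times congruent to $t$ modulo $k$.

\paragraph{Step 1: the difference process.}
Choose a matrix $B_0$ and a vector $v$ as follows, and put $F=B_0^k$.
\begin{itemize}
\item For (a), take $\rho\le\rho_1<\rho_2<1$ with $(\rho_1\rho_2)^{2k}<1-p$. Let $B_0=\mathrm{diag}(\rho_1,\rho_2)$ and $v=(1,1)\tp$.
\item For (b), let $B_0=B$, and take $v$ such that $(F,v)$ is observable. This is possible because the eigenvalues of $F$ are distinct.
\item For (c), let $B_0=\rho$ and $v=g=1$.
\end{itemize}
In (a) and (b), take $q$ so close to $p$ that $(\det F)^2<1-q$. Then take $\theta>1$ so close to one that Lemma~\ref{lem:riccati} applies with $\pi\ge q$. Let $Q$ and $g$ be as in that lemma. In every case $v\tp g=1$.

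For $\epsilon>0$ and an integer $0\le J\le m$, both chosen below, define
\[
y_0^-=\epsilon g,\qquad
y_j=y_j^--\ind\{j\le J\}\,(v\tp y_j^-)Z_j\,g,\qquad
y_{j+1}^-=Fy_j .
\]
Since $Z_j=1$ when $R_j=1$, we have $R_jv\tp y_j=0$ for $j\le J$. Also $|v\tp y_j^-|\le\epsilon C_1^{j+1}$ for a constant $C_1\ge1$.

In (a) and (b), put $Q^-=\theta FQF\tp\succ0$. By Lemma~\ref{lem:riccati}, $v\tp Q^-v=(1-\pi)v\tp Qv$. Suppose that $j\le J$ and $\E_{\mathbb Q}\{y_j^-(y_j^-)\tp\}\preceq uQ^-$. Then
\[
\E_{\mathbb Q}(y_jy_j\tp)\preceq u\Big\{Q^-+\frac{q(1-\pi)}{1-q}(v\tp Qv)gg\tp\Big\}\preceq uQ,
\]
because $q(1-\pi)/(1-q)\le\pi$. Hence $\E_{\mathbb Q}\{y_{j+1}^-(y_{j+1}^-)\tp\}\preceq(u/\theta)Q^-$. By induction, $\E_{\mathbb Q}\|y_J\|^2\le C\epsilon^2\theta^{-J}$. As $F$ has spectral radius less than one,
\begin{equation}\label{eq:mismatch}
\sum_{j=0}^m\E_{\mathbb Q}\{R_j(v\tp y_j)^2\}\le C\epsilon^2\theta^{-J}\ind\{J<m\}.
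\end{equation}
In (c) we will take $J=m$, and then the left side is zero.

\paragraph{Step 2: two causal models.}
Let $\eta_0,\dots,\eta_J$ be independent fair signs, where $\eta_j$ enters the filtration at the start of block $j$. Put $a=\epsilon C_1^{J+1}/s_0$. Let a hidden process evolve by $B_0$ and receive the innovation $a\eta_jB_0^{-(k-1)}g$ in the first period of block $j$, for $j\le J$. Its values at the times $t_j$ satisfy
\[
W_j=FW_{j-1}+\ind\{j\le J\}\,a\eta_jg,\qquad W_{-1}=0 .
\]
Assign the treatments in block $j\le J$ with density $1+\eta_js_j$ relative to $\mathbb Q$, where
\[
s_j=-(v\tp y_j^-)Z_j/a .
\]
Assign all other treatments according to $\mathbb Q$. Since $|s_j|\le s_0$, Assumption~\ref{as:overlap} holds.

Let $A$ denote the whole treatment path. The joint density of $(\eta,A)$ with respect to fair signs and $\mathbb Q$ is $\prod_{j\le J}\{1+\eta_js_j(A)\}$. So $A$ has law $\mathbb Q$, and $\E(\eta_j\mid A)=s_j$. With $d_j=\epsilon v\tp F^jg$, it follows that
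\begin{equation}\label{eq:condmean}
\E(d_j+v\tp W_j\mid A)=v\tp y_j .
\end{equation}

In (a), let the first model have $G_j=d_j+W_{j,1}$ and the second have $\widetilde G_j=-W_{j,2}$. Their hidden states are scalar, with coefficients $\rho_1$ and $\rho_2$, so both belong to $\mathfrak C(r,\rho)$. In (b) and (c), let $G_j=d_j+v\tp W_j$ and $\widetilde G_j=0$. In all cases $G_j-\widetilde G_j=d_j+v\tp W_j$, and the two values of $\mu_{t,l}$ differ by $d_0=\epsilon$.

\paragraph{Step 3: the observed laws are close.}
Both $\sum_j|G_j|$ and $\sum_j|\widetilde G_j|$ are at most $M=C(J+1)a$, and $M^4\le\epsilon^4C_2^{J+1}$ for a constant $C_2>1$. Our choices of $\epsilon$ will ensure that $M\le1/2$.

With respect to $\mathbb Q$ and independent fair outcomes, the density of one subject's data under the first model is $\prod_j(1+R_jY_{t_j}G_j)$, averaged over the law of $\eta$ given $A$. This density is at least $1-M\ge1/2$. It differs by at most $M^2$ from
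\[
1+\sum_jR_jY_{t_j}\E(G_j\mid A).
\]
The same holds for the second model. The signs $Y_{t_j}$ are orthogonal under the reference law. By (\ref{eq:mismatch}) and (\ref{eq:condmean}), the chi-squared divergence between the two observed laws is therefore at most
\begin{equation}\label{eq:chi}
C\epsilon^2\theta^{-J}\ind\{J<m\}+C\epsilon^4C_2^{J+1}.
\end{equation}
If (\ref{eq:chi}) is at most $1/N$, the two laws of the sample have Kullback--Leibler divergence at most one. Le Cam's two-point argument then bounds the risk below by $c\epsilon^2$.

For (a) and (b), take
\[
J_0=\Big\lfloor\frac{\log N}{\log(\theta^2C_2)}\Big\rfloor,\qquad
J=\min(m,J_0),\qquad \epsilon^2=c_0\theta^{J_0}/N .
\]
For a small constant $c_0$, (\ref{eq:chi}) is at most $1/N$ and $M\le1/2$. Since $\theta>1$, we have $\epsilon^2\ge cN^{-1+c}$. For (c), take $J=m$ and $\epsilon^4=c_0N^{-1}C_2^{-m-1}$.

\paragraph{Step 4: non-identification.}
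For (d), let $F=\rho^k$ and choose $q$ with $F<1-q$. For a small constant $a$, let $W_j=FW_{j-1}+a\eta_j$ for all $0\le j\le m$, with $W_{-1}=0$. Let $G_j=a^2F^j+W_j$, so that $|G_j|\le Ca$.

Now let $y_j^-$ be the conditional mean of $G_j$ given all data observed before block $j$. Assign block $j$ with density $1-\eta_jy_j^-Z_j/a$. Given the observed past, the block has law $\mathbb Q$, and observing it changes the conditional mean of $G_j$ to $y_j^-(1-Z_j)$. There are two cases.
\begin{itemize}
\item If $R_j=0$, the outcome is an uninformative fair sign, and $|y_{j+1}^-|=F|y_j^-|/(1-q)\le|y_j^-|$.
\item If $R_j=1$, the conditional mean of $G_j$ is zero, so the outcome is again fair given the observed history. By Bayes' rule, the updated mean is $Y_{t_j}$ times the conditional mean of $G_j^2$. Hence $|y_{j+1}^-|\le Ca^2$.
\end{itemize}
Since $y_0^-=a^2$, induction gives $|y_j^-|\le Ca^2$ for all $j$. The assignment is thus well defined and satisfies overlap once $Ca\le s_0$. The observed data consist of treatments with law $\mathbb Q$ and independent fair outcomes. This is also the observed law of the model with $\widetilde G_j=0$ and assignment $\mathbb Q$. The two values of $\mu_{t,l}$ are $a^2$ and $0$. \qed

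\subsection{Proof of Theorem~\ref{thm:general}}

We bound a Hellinger modulus of continuity and convert the bound into an estimator by testing, in the manner of \citet{donoho1991}. Here $\mu_{t,l}=\alpha_{t,l}$, and we may assume that $N$ is large.

Replace each outcome by an independently randomized sign with that outcome as its mean. The model equations are preserved, and the sample space becomes finite. Keep only the $t_0$ periods ending at $t$ and at most $C\log N$ later periods. For large $C$, the exponential term that results from this truncation is at most $1/N$. After relabeling, we may thus assume that $t=t_0$ and $T\le C\log N$.

Jensen's inequality gives $\E\|(B_s-I)U_s\|^2\le\nu^2$, so $\|B_s-I\|\le\nu\kappa^{-1/2}$. The parameters $(\alpha,v,B)$ therefore lie in a bounded set of dimension $O(\log N)$. Partition this set into at most $\exp(C\log^2N)$ cells of side $1/N$. From each cell that contains the parameter of a model, choose one such parameter as its representative.

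Associate with each cell the convex hull of the observed laws of its models. A law in this hull arises from a mixture of models, and we place the mixing variable in $\mathcal F_1$. The mixture satisfies Assumptions~\ref{as:overlap} and~\ref{as:slow}. It also satisfies (\ref{eq:model}) for the representative parameter, up to errors bounded by $C/N$. Write $H^2(\pr,\widetilde\pr)=\sum(\pr^{1/2}-\widetilde\pr^{1/2})^2$.

\begin{lemma}\label{lem:modulus}
For suitable $t_0$ and $\nu_0$, let $\pr$ and $\widetilde\pr$ belong to the hulls of two cells with representatives $(\alpha,v,B)$ and $(\widetilde\alpha,\widetilde v,\widetilde B)$. Then
\[
|\alpha_{t,l}-\widetilde\alpha_{t,l}|\le C_0\{h+e^{-c(T-t)}\},\qquad h=H(\pr,\widetilde\pr)+1/N .
\]
\end{lemma}

\begin{proof}
Norms of random variables and $O(\cdot)$ terms refer to $L^2(\pr)$. Let $\mathcal H_s=\sigma(A_{1:s},Y_{1:(s-1)})$. Define the two filters
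\[
m_s=\E(U_s\mid\mathcal H_s),\qquad \widetilde m_s=\widetilde\E(\widetilde U_s\mid\mathcal H_s),
\]
and set conditional means to zero on null histories.

\textit{Step 1: change of measure.}
Let $f$ be a function of the observed data with $|f|\le1$. Put $D=\E(f\mid\mathcal H_s)-\widetilde\E(f\mid\mathcal H_s)$ and $\psi=D\{f-\widetilde\E(f\mid\mathcal H_s)\}$. Then $\E\psi=\|D\|^2$ and $\widetilde\E\psi=0$. The identity
\[
\pr-\widetilde\pr=2\pr^{1/2}(\pr^{1/2}-\widetilde\pr^{1/2})-(\pr^{1/2}-\widetilde\pr^{1/2})^2
\]
gives $\|D\|^2\le4h\|D\|+4h^2$, so $\|D\|\le5h$. Also, a $\widetilde\pr$-null set has $\pr$-probability at most $h^2$. Consequently $\E m_s=0$, $\E\widetilde m_s=O(h)$, and
\begin{gather}
\alpha_{s,L_s}+v_{s,L_s}\tp m_s=\widetilde\alpha_{s,L_s}+\widetilde v_{s,L_s}\tp\widetilde m_s+O(h),\label{eq:same}\\
\E(m_{s+1}\mid\mathcal H_s)=B_sm_s+O(h),\qquad
\E(\widetilde m_{s+1}\mid\mathcal H_s)=\widetilde B_s\widetilde m_s+O(h).\label{eq:dyn}
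\end{gather}

\textit{Step 2: coarse tracking.}
Fix an integer $n\ge b$ and a time $s\ge n+k$. Write $v_j=v_{j,L_j}$ and $\Gamma=\sum_{j=s-n}^{s-1}v_jv_j\tp$. By (\ref{eq:p}),
\[
\sum_{j=s-n}^{s-1}\E(v_jv_j\tp\mid\mathcal G_{j-k})\succeq p\kappa\lfloor n/b\rfloor I .
\]
The centered summands are bounded, and they are orthogonal at lags of $k$ or more. By Chebyshev's inequality, $\Gamma\succeq cnI$ except with probability $C/n$. Estimate $U_s$ by $\Gamma^{-1}\sum_jv_j(Y_j-\alpha_{j,L_j})$ on this event, and by zero otherwise. The outcome errors are martingale differences, and $\|U_j-U_s\|\le n\nu$. Since $m_s$ is the best $\mathcal H_s$-measurable predictor,
\[
\|m_s-U_s\|\le C(n^{-1/2}+n\nu+N^{-1}).
\]

Let $\zeta>0$ be a small constant, fixed in Step 3. Choose $n$, and then $\nu_0\le\zeta$, so that this bound is at most $\zeta$ for large $N$. Put $t_0=n+2k$. The constants below do not depend on $\zeta$ or $n$.

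For $s\ge n+k$ we have $\|m_{s+1}-m_s\|\le3\zeta$ and $\E(m_sm_s\tp)\succeq(\kappa/2)I$. Compare $m_s$ with $m_{s-k}$ and use (\ref{eq:p}). For $s\ge t_0$, $u\in\R$, $d\in\R^r$ and every regime $l'$, this gives
\begin{equation}\label{eq:design}
\|\ind\{L_s=l'\}(u+d\tp m_s)\|\ge p^{1/2}\|u+d\tp m_{s-k}\|-3k\zeta\|d\|\ge c(|u|+\|d\|).
\end{equation}

\textit{Step 3: a disagreement between the filters must grow.}
Let $\Delta_s$ be the residual from the least squares regression of $\widetilde m_s$ on $(1,m_s)$ under $\pr$. The regression coefficients are bounded, and $\sigma_s=\|\Delta_s\|\le1$. Fix $s\ge t_0$ with $s'=s+k+b-1\le T$, and put $\Xi=\zeta\sigma_{s'}+h$.

Consider the martingale $z_j=\E(\Delta_{s'}\mid\mathcal H_j)$ for $s\le j\le s'$. With $D=\|z_{s'}-z_s\|$, we have $D^2+\|z_s\|^2=\sigma_{s'}^2$. By (\ref{eq:dyn}), $z_j$ equals $\widetilde B_{s'-1}\cdots\widetilde B_j\widetilde m_j$ plus an affine function of $m_j$, up to $O(h)$. The matrix product is $I+O(\zeta)$, and $\|z_j\|\le\sigma_{s'}$. Inverting the product gives
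\begin{equation}\label{eq:aff}
\widetilde m_j=z_j+(\text{an affine function of }m_j)+O(\Xi).
\end{equation}

Substitute (\ref{eq:aff}) into (\ref{eq:same}). For each $s+k\le j\le s'$ and each $l'$, there are nonrandom $u$ and $d$ with
\[
\|\ind\{L_j=l'\}(\widetilde v_{j,l'}\tp z_j-u-d\tp m_j)\|\le C\Xi .
\]
By (\ref{eq:design}), $\|d\|\le C(\sigma_{s'}+h)$. Replacing $(z_j,m_j)$ by $(z_s,m_s)$ therefore costs at most $D+C\Xi$. The expression in parentheses is then $\mathcal H_s$-measurable, so (\ref{eq:p}) removes the indicator at the cost of a factor $p^{-1/2}$. By (\ref{eq:aff}) at time $s$, the variable $\widetilde v_{j,l'}\tp\widetilde m_s$ is thus within $C(D+\Xi)$ of an affine function of $m_s$. In other words,
\[
\|\widetilde v_{j,l'}\tp\Delta_s\|\le C(D+\Xi).
\]

Summing the squares over $j$ and $l'$, and using Assumption~\ref{as:slow}, gives $\sigma_s\le C_3(D+\Xi)$. Equation (\ref{eq:aff}) also gives $\sigma_s\le\|z_s\|+C\Xi$. Together these yield
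\[
(1+C_3^{-2})^{1/2}\sigma_s\le(D^2+\|z_s\|^2)^{1/2}+C\Xi\le(1+C\zeta)\sigma_{s'}+Ch .
\]
Fix $\zeta$ so small that this implies $\sigma_s\le(1-c)\sigma_{s'}+Ch$. Iterating gives $\sigma_t\le C\{h+e^{-c(T-t)}\}$.

\textit{Step 4: the intercepts agree.}
Since $\E m_t=0$ and $\E\widetilde m_t=O(h)$, there is a matrix $M$ with $\widetilde m_t=Mm_t+O(\sigma_t+h)$. By (\ref{eq:same}),
\[
\big\|\ind\{L_t=l\}\big\{\alpha_{t,l}-\widetilde\alpha_{t,l}+(v_{t,l}-M\tp\widetilde v_{t,l})\tp m_t\big\}\big\|\le C(\sigma_t+h).
\]
The lemma follows from (\ref{eq:design}).
\end{proof}

To finish, we use the Le Cam--Birg\'e testing theorem \citep[Chapter 16]{lecam1986}. If two convex sets of laws on a finite space are at Hellinger distance at least $h_0$, there is a test between them, based on $N$ independent observations, with both error probabilities at most $\exp(-Nh_0^2/2)$.

Take $h_0^2=C\log^2N/N$ with $C$ large, and put $\omega=C_0\{h_0+N^{-1}+e^{-c(T-t)}\}$. Test every pair of cells whose representative values of $\alpha_{t,l}$ differ by more than $\omega$. By Lemma~\ref{lem:modulus}, their hulls are at distance at least $h_0$. Report the representative value of a cell that wins all its tests, or zero if there is no such cell.

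By a union bound, the true cell wins all its tests with probability at least $1-1/N$. On that event, the reported value is within $\omega+1/N$ of $\mu_{t,l}$. The error never exceeds two, so Theorem~\ref{thm:general} follows. \qed

\end{document}
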